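# The Width Cost of Non-Abelian Gauge Invariance in Neural Network Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network realization of Maxwell theory absorbs $N$ gauge parameters into a cosine network of width $N$. We study how far this extends to a compact connected gauge group with simple Lie algebra, counting width as the number of distinct nonzero momenta up to sign. Cosine networks of unrestricted finite width are closed under a dense group of gauge transformations, but these transformations multiply the width. For almost every network of width $N$, a transformation whose adjoint action has $s$ Fourier modes produces width $sN+O(s^2)$, and never less than a constant times $N\min(s,N)$. For large $N$, the least width reached by a nonconstant transformation is exactly $3N-2$, except for $G_2$, $F_4$ and $E_8$, where it is $5N+O(1)$. Absorbing $N$ gauge parameters costs width of order $N^2$. We also give two gauge transformations, arbitrarily close to the identity, such that every probability law on entire gauge fields is moved by at least $1/2$ in total variation by one of them. This constant is optimal.

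**Introduction.**—Neural network field theory (NN-FT) describes a Euclidean field by an architecture and a density on its parameters [1,2]. One proves a symmetry by absorbing the field transformation into a change of parameters that preserves the density [3]. Ferko, Hackett and Halverson [4] recently did this for Maxwell theory with one layer of $N$ cosine neurons. Their treatment of gauge symmetry has three features:

(i) Gauge transformations that preserve finite width can approximate any other.

(ii) An $N$-parameter family of them is absorbed without adding neurons.

(iii) The density becomes invariant as the gauge fixing is removed.

They point out that non-Abelian transformations mix momenta, and suggest that closure may then need a larger architecture or an infinite-width limit. Other work on finite width concerns reflection positivity and clustering [5,6] or errors in correlators [7]. The conformal construction of [8] treats only gauge-invariant local operators. We know of no earlier bound on the width needed to absorb a non-Abelian gauge transformation.

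In this Letter we settle (i)–(iii) for simple gauge groups. Property (i) survives, with the same cosine architecture. Property (ii) fails for almost every draw, and we find the cost in width, with matching examples. Property (iii) fails in total variation for every architecture that produces entire functions.

The main difficulty is the lower bound in (ii). A gauge transformation can be tuned to the draw and can have arbitrarily many modes, so large cancellations might keep the transformed network narrow. We exclude this by showing that the extreme Fourier terms of the transformed field are null vectors. If the network were narrow and the transformation had many independent momenta, these terms would give too many mutually orthogonal vectors in a space of fixed dimension.

**Review of the Maxwell construction.**—The architecture of [4] is

$$
A_\mu(x)=\frac1{\sqrt N}\sum_{i=1}^N u_{i\mu}\cos\theta_i,\qquad \theta_i=w_i\cdot x+b_i,\qquad x\in\mathbb R^4. \tag{1}
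$$

The gauge function $\lambda=N^{-1/2}\sum_i c_i\sin\theta_i$ acts by $u_i\mapsto u_i+c_iw_i$, which gives (ii). Such functions become dense as the width and cutoff grow, which gives (i).

Given $w$ and $b$, the longitudinal parts of the $u_i$ are independent Gaussians of variance $\sigma^2\xi$, where $\xi$ is the gauge-fixing parameter. The shift therefore changes the conditional probability of any event by at most $\big(\sum_i c_i^2|w_i|^2/(2\pi\sigma^2\xi)\big)^{1/2}$. This vanishes as $\xi\to\infty$, which is (iii).

**Non-Abelian fields from NN-FT.**—Throughout, $G$ is a compact connected Lie group whose Lie algebra $\mathfrak g$ is simple, of dimension $D$. We keep (1) and take $u_{i\mu}\in\mathfrak g$, with $\mu=0,\dots,3$. Write $X\cdot Y=-\operatorname{tr}(\operatorname{ad}X\operatorname{ad}Y)$, extended bilinearly to $\mathfrak g_{\mathbb C}$. For spacetime vectors put $B\cdot B=\sum_\mu B_\mu\cdot B_\mu$.

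Call a draw *generic* if the following hold.

- **(G1)** The $w_i$ are linearly independent over $\mathbb Q$.
- **(G2)** For each $i$, the four $u_{i\mu}$ generate $\mathfrak g$, and $u_{i1}\cdot[u_{i2},u_{i3}]\ne0$.
- **(G3)** Any $D$ of the vectors $u_{11},\dots,u_{N1}$ form a basis of $\mathfrak g$.

Each condition holds outside a Lebesgue null set; for (G2), recall that $\mathfrak g$ has two generators. Draws are thus almost surely generic under any absolutely continuous parameter law. This includes the Maxwell density with independent color components at $0<\xi<\infty$, and any reweighting of it by an action.

A *trigonometric polynomial* is a finite sum $f=\sum_k f_ke^{ik\cdot x}$ with $k\in\mathbb R^4$. Its spectrum $\operatorname{spec}f$ is the set of $k$ with $f_k\neq0$. If $f$ is real, its *width* is the number of nonzero pairs $\pm k$ in its spectrum. Other functions have infinite width. A field of width $M$ needs at least $M$ neurons, and $2M$ neurons with an output bias suffice. Our lower bounds therefore apply to neuron counts as well.

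A smooth map $g:\mathbb R^4\to G$ acts by $A^g=gAg^{-1}-(\partial g)g^{-1}$. In terms of the orthogonal matrix $R=\operatorname{Ad}_g$,

$$
A^g_\mu=RA_\mu+\omega_\mu,\qquad \operatorname{ad}\omega_\mu=-(\partial_\mu R)R^T. \tag{2}
$$

We allow $g$ to depend on the draw in any way, and impose no cutoff on $A^g$. If $R$ is a trigonometric polynomial with spectrum $S=-S$, then

$$
\operatorname{spec}A^g\subset(S+\operatorname{spec}A)\cup(S+S). \tag{3}
$$

Put $s=|S|$ in that case and $s=\infty$ otherwise.

We will often compare leading terms. Let $\nu$ be a $\mathbb Q$-linear real function on the rational span of the momenta under consideration. Define $\deg_\nu f=\max_{k\in\operatorname{spec}f}\nu(k)$, and let $\operatorname{in}_\nu f$ be the sum of the terms attaining this maximum. Scalar trigonometric polynomials have no zero divisors, so their degrees add under multiplication. Matrix degrees are subadditive, derivatives do not raise degrees, and a nonzero real polynomial has degree at least zero.

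Finally, fix $X,Y,H$ spanning the $\mathfrak{su}(2)$ of the highest root, with $[H,X]=Y$ and $[H,Y]=-X$. The eigenvalues of $\operatorname{ad}H$ lie in $\{0,\pm i/2,\pm i\}$, and

$$
e^{\theta H}e^{tX}e^{-\theta H}=\exp\big(t(X\cos\theta+Y\sin\theta)\big). \tag{4}
$$

**Closure at finite width.**—We begin with (i). The argument adapts the proof that polynomial loops are dense in a semisimple loop group [9].

**Theorem 1.** *Let $\mathcal G$ be the group generated by the maps $\exp((k\cdot x+b)Z)$, with $k\in\mathbb R^4$, $b\in\mathbb R$ and $Z\in\mathfrak g$. It takes trigonometric polynomials to trigonometric polynomials, for both gauge fields and matter in any finite-dimensional representation. It is dense in $C^\infty(\mathbb R^4,G)$ for locally uniform convergence of all derivatives.*

*Proof.* In every such representation the generators have trigonometric polynomial entries. This gives the first claim.

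Let $\mathfrak h$ be the set of smooth $\lambda:\mathbb R^4\to\mathfrak g$ such that $e^{t\lambda}\in\overline{\mathcal G}$ for all real $t$. The Lie–Trotter formula converges in $C^m$ on every ball, so $\mathfrak h$ is a closed vector space. By (4) it contains $X\cos\theta\pm Y\sin\theta$, hence $X\cos\theta$, for every affine $\theta$. It is invariant under constant conjugations, and the conjugates of $X$ span $\mathfrak g$. Thus $\mathfrak h$ contains all trigonometric polynomials, and so all smooth $\lambda$.

Any $g$ can be written as
$$
g(x)=g(0)\prod_{j=1}^n g\big((j-1)x/n\big)^{-1}g(jx/n).
$$
On a given ball and for large $n$, each factor in the product is the exponential of a smooth function. Hence $g$ agrees on that ball with an element of $\overline{\mathcal G}$. ∎

The corresponding statement is false for $U(1)$ with charged matter. Suppose that $\partial\lambda$, $\psi\neq0$ and $\chi=e^{iq\lambda}\psi$ are trigonometric polynomials, with $q\neq0$. The identity $\psi\,\partial\chi-\chi\,\partial\psi=iq(\partial\lambda)\psi\chi$ gives $\deg_\nu\partial\lambda\le0$ for every $\nu$. So $\lambda$ must be affine.

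**The cost in width.**—We turn to (ii). Set $p=4D+1$ and $\kappa=2^{-11}p^{-2}$.

**Theorem 2.** *Let $A$ be a generic draw of width $N$, let $g$ be any smooth gauge transformation, and let $M$ be the width of $A^g$. Then $M$ is finite if and only if $s$ is finite, in which case*

$$
\boxed{\;|M-sN|\le s(s+D),\qquad M\ge\min\{sN/2,\ \kappa N^2\}.\;} \tag{5}
$$

The first inequality gives the width when $s$ is small compared with $N$. The second shows that large $s$ cannot produce a narrow network by cancellation.

*Proof.* If $s$ is finite, (3) gives $M\le sN+s^2/2$. Conversely, Appendix A shows that finite $M$ implies finite $s$ and $M\ge N$.

Let $L$ be the rational span of $S$ and $r=\dim L$, so that $2r\le s$. Call an index $i$ *isolated* if $w_i\notin L$ and $w_i\pm w_j\notin L$ for all $j\neq i$. The vectors $w_i$ and $w_i\pm w_j$ that lie in $L$ span a space of dimension at most $r$. Choose a basis among them. By (G1), every non-isolated index occurs in a member of this basis. Thus at least $N-2r$ indices are isolated.

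For isolated $i$, the cosets $\pm w_i+L$ are all distinct and differ from $L$. By (2), the part of $A^g$ with momenta in $w_i+L$ is exactly $Ru_ie^{i\theta_i}/(2\sqrt N)$. By (G3), each nonzero Fourier coefficient of $R$ annihilates fewer than $D$ of the $u_{i1}$. Therefore

$$
M\ge s(N-2r-D). \tag{6}
$$

Since $2r\le s$, the first inequality in (5) follows.

Now suppose $M\le\kappa N^2$. Then $N\ge1/\kappa$, because $M\ge N$. Lemmas A2 and B1 give
$$
r\le 32pM/N\le N/(64p).
$$
Hence $2r+D\le N/2$, and (6) gives $M\ge sN/2$. ∎

By a *$K$-parameter family* we mean a smooth family of gauge transformations, indexed by a neighborhood of $0\in\mathbb R^K$, whose $K$ parameter derivatives at $0$ are linearly independent.

**Corollary 3.** *Let $A$ be a generic draw of width $N$.*

*(a) If $A^g$ is also a generic draw, of any width, then $g$ is constant.*

*(b) Suppose $N\ge5/\kappa$. The least width of $A^g$ over nonconstant $g$ is exactly $3N-2$ unless $\mathfrak g$ is $\mathfrak g_2$, $\mathfrak f_4$ or $\mathfrak e_8$. In those cases it lies between $5(N-D-10)$ and $5N$.*

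*(c) Every $K$-parameter family has a member with $M\ge\min\{KN/(2D^2+4),\kappa N^2\}$. For every $K\ge1$ there is such a family with $M\le9K(N+1)$ for all members.*

Part (a) says that the architecture is already a complete gauge fixing on generic draws. The gauge orbit determines the field, including its longitudinal part, up to a global rotation. Part (c) says that recovering the $N$ parameters of the Maxwell construction costs width of order $N^2$.

*Proof.* (a) Lemma A2(b), applied in both directions, gives $\deg_\nu A^g=\deg_\nu A$ for all $\nu$. Lemma A2(c) then gives $L=0$. So $R$ is constant, and so is $g$, since the center of $G$ is finite.

(b) If $M\le5N$, then (5) gives $s\le10$. If also $s\ge5$, it gives $M\ge5(N-D-10)>3N$. Appendix C shows that $s$ cannot be $2$ or $4$. It also shows that $s=3$ occurs exactly when $\mathfrak g$ is not one of the three listed algebras, and that the least width with $s=3$ is $3N-2$. For every $\mathfrak g$, the map $g=e^{(v\cdot x)H}$ has $s\le5$ and constant $\omega$, so $M\le5N$.

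(c) Suppose all members have width at most $M_0\le\kappa N^2$. Then all have $s\le2M_0/N$. A real matrix polynomial with $s$ modes is specified by at most $(D^2+2)s$ real numbers, including its momenta. Evaluating suitable entries of $R$ at suitable points gives $K$ functions of the parameters with nonzero Jacobian. Their image contains an open set, so Sard's theorem forces $K\le2(D^2+2)M_0/N$.

For the example, take $\theta=v\cdot x$ with $v\neq0$ and the ordered product

$$
\prod_{j=1}^K\exp\big(c_j(X\cos j\theta+Y\sin j\theta)\big)
=e^{\theta H}e^{c_1X}\cdots e^{\theta H}e^{c_KX}e^{-K\theta H}.
$$

This is the $SU(2)$ nonlinear Fourier series [10]. The left side has independent derivatives at $c=0$. The right side shows that $S\subset\{mv/2:m\in\mathbb Z,\ |m|\le4K\}$. By (3), $M\le(8K+1)N+8K$. ∎

*Bounded mode mixing.* A natural enlargement of (1) adds neurons at momenta $w_i\pm w_j$, then $w_i\pm w_j\pm w_l$, and so on up to a fixed order. Its width is polynomial in $N$, but the transformations it absorbs involve only boundedly many of the original neurons.

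**Theorem 4.** *Let $A$ be generic and $K\geq1$. Suppose $A^g$ is a trigonometric polynomial whose momenta all have the form $\sum_i n_iw_i$, with integers satisfying $\sum_i|n_i|\le K$. Then $\operatorname{Ad}_g$ is a trigonometric polynomial of degree at most $C$ in at most $C$ of the phases $\theta_i$, where $C$ depends only on $K$ and $D$.*

The proof is in Appendix D. The statement resembles the theorem that a low-degree Boolean function depends on few variables [11].

**Invariance of the density.**—For (iii) we allow any architecture whose fields extend to entire functions on $\mathbb C^4$. This covers networks of any finite depth and width with cosine or error-function activations. It also covers tempered fields with a sharp momentum cutoff. Let $P^g$ be the law of $A^g$ when $A$ has law $P$, and put $\|P-P'\|=\sup_E|P(E)-P'(E)|$.

**Theorem 5.** *Let $\lambda$ be a nonconstant real function on $\mathbb R^4$ with an entire extension and a real zero. Let $T_1,\dots,T_K$ be nonzero, pairwise nonproportional elements of $\mathfrak{su}(2)\subset\mathfrak g$, and set $g_a=e^{\lambda T_a}$. Then, over probability laws on entire gauge fields,*

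$$
\boxed{\;\inf_P\ \max_{1\le a\le K}\|P-P^{g_a}\|=1-\frac1K.\;} \tag{7}
$$

One may take $K=2$ and $\lambda=\varepsilon\sin(w\cdot x)$, with $\varepsilon>0$ arbitrarily small. Since $P$ is arbitrary, the bound also holds after conditioning on $w$ and $b$. Thus no family of densities behaves like the Maxwell family at $\xi\to\infty$.

Invariance in weaker senses is known for generalized measures, weak topologies and loop groups [12–14]. Our proof applies the classical paradoxical decomposition of a free group to a Wilson line of complex length.

*Proof.* Place the zero of $\lambda$ at the origin, and choose a real line $x=te$ on which $\lambda$ is nonconstant. The adjoint Wilson line, defined by
$$
\dot U_A=-\operatorname{ad}\big(e_\mu A_\mu(te)\big)U_A,\qquad U_A(0)=1,
$$
is entire in $t$. Gauge covariance and analytic continuation give, for every $\tau\in\mathbb C$,
$$
U_{A^{g_a}}(\tau)=\gamma_aU_A(\tau),\qquad \gamma_a=\exp\big(\lambda(\tau e)\operatorname{ad}T_a\big).
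$$

By Liouville's theorem we can make $|\operatorname{Im}\lambda(\tau e)|$ as large as we wish. The matrices $e^{\lambda(\tau e)T_a}\in SL_2(\mathbb C)$ are then loxodromic with arbitrarily large multipliers. Their fixed points are the eigenlines of the $T_a$, which are $2K$ distinct points independent of $\tau$. By the ping-pong lemma they freely generate a discrete group for suitable $\tau$.

The representation of $SL_2(\mathbb C)$ on $\mathfrak g_{\mathbb C}$ is proper and has finite kernel. Hence the $\gamma_a$ freely generate a discrete subgroup $\Gamma\subset GL(\mathfrak g_{\mathbb C})$. Choose a Borel fundamental domain $\mathcal F$ for its left action, and define $\gamma(A)\in\Gamma$ by $U_A(\tau)\in\gamma(A)\mathcal F$. Then $\gamma(A^{g_a})=\gamma_a\gamma(A)$.

Let $E_a^\pm$ be the event that the reduced word $\gamma(A)$ begins with $\gamma_a^{\pm1}$. These $2K$ events are disjoint, and $A^{g_a}\in E_a^+$ exactly when $A\notin E_a^-$. Therefore
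$$
\sum_a\|P-P^{g_a}\|\ge\sum_a\big(1-P(E_a^-)-P(E_a^+)\big)\ge K-1.
$$

For the reverse inequality, apply to a fixed entire field a uniformly random word from a ball $B$ in the free group. The ball is a tree with $(|B|-1)/K$ edges of each label. Hence $\|P-P^{g_a}\|\le1-(|B|-1)/(K|B|)$, which tends to $1-1/K$ as the radius grows. ∎

**Discussion.**—Exact closure under a dense non-Abelian gauge group needs neither new activations nor infinite width. It does require the width to vary along a gauge orbit. For a generic draw, a transformation with $s\ll N$ modes multiplies the width by $s$ to leading order.

These results concern exact absorption and total variation. They do not exclude approximate gauge invariance of selected observables in a finite volume, and they do not construct a Yang–Mills measure. Condition (G1) also excludes momenta confined to the reciprocal lattice of a torus once $N>4$.

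We have not optimized $\kappa$, so Corollary 3(b) is proved only for very large $N$. The first inequality in (5) and Corollary 3(a) need no such restriction.

It remains open whether the term $\kappa N^2$ in (5) can be removed. In particular, we do not know whether a transformation involving all $N$ independent momenta must produce exponential width. Theorem 4 excludes the polynomial-width architectures obtained by mixing momenta to a fixed order.

## Appendix A: Leading terms of gauge-equivalent networks

Let $A$ be generic and suppose $A'=A^g$ has finite width. Put $\nabla_\mu=\partial_\mu+\operatorname{ad}A_\mu$ and define $\nabla'_\mu$ likewise. Gauge covariance says $\nabla'_\mu R=R\nabla_\mu$, that is,

$$
\partial_\mu R=R\operatorname{ad}A_\mu-(\operatorname{ad}A'_\mu)R. \tag{8}
$$

We use Ritt's theorem [15]: if a quotient of two finite sums $\sum_j c_je^{\alpha_jt}$, with complex constants $c_j,\alpha_j$, is entire, then it is another such sum.

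**Lemma A1.** *$R$ is a trigonometric polynomial. Its spectrum lies in the additive group $\Omega$ generated by the spectra of $A$ and $A'$.*

*Proof.* Let $F$ be the field strength of $A$, and take $\nu(w_i)=\delta_{i1}$. The function $\nabla_{\mu_1}\cdots\nabla_{\mu_j}F_{\rho\sigma}$ has degree at most $j+2$. Its part of degree $j+2$ is a nonzero constant times
$$
e^{i(j+2)\theta_1}\,[u_{1\mu_1},[\dots,[u_{1\mu_j},[u_{1\rho},u_{1\sigma}]]\dots]].
$$
By (G2) these brackets span $[\mathfrak g,\mathfrak g]=\mathfrak g$. Their span grows strictly with the allowed length until it stabilizes, so $j<D$ suffices.

Choose $D$ such functions whose brackets are independent, and use them as the columns of a matrix $\Phi$. Then $\det\Phi\not\equiv0$. The same expressions in $A'$ form $\Phi'=R\Phi$, so

$$
R\det\Phi=\Phi'\operatorname{adj}\Phi. \tag{9}
$$

Choose $e\in\mathbb R^4$ such that $k\mapsto k\cdot e$ is injective on the countable group $\Omega$. By (8), $R(te)$ solves a linear differential equation with entire coefficients, so it is entire in $t$. By (9) and Ritt's theorem, its entries are finite exponential sums.

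Split their exponents into cosets of $i\,\Omega\cdot e$. A part belonging to a nontrivial coset is annihilated by $\det\Phi(te)$, and so vanishes. By injectivity, what remains lifts to a trigonometric polynomial with spectrum in $\Omega$ that solves (9) on $\mathbb R^4$. It equals $R$ on the dense set where $\det\Phi\neq0$, hence everywhere. ∎

Let $E$ and $L$ be the rational spans of $\operatorname{spec}A'$ and $\operatorname{spec}R$. Note that $A'\neq0$, since $F\neq0$. Part (a) of the next lemma is a version of a familiar fact about irregular singularities: if a gauge transformation lowers the order of a pole, the leading coefficient is nilpotent [16].

**Lemma A2.** *For every $\nu$ the following hold.*

*(a) If $\deg_\nu A'>\deg_\nu A$, then $\operatorname{in}_\nu A'\cdot\operatorname{in}_\nu A'=0$.*

*(b) $\deg_\nu A'\ge\deg_\nu A$. Consequently $E$ contains every $w_i$, $L\subset E$, and $M\ge\dim E\ge N$.*

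*(c) If $\nu$ does not vanish on $L$, then $\deg_\nu A'>\deg_\nu A$.*

*Proof.* We drop the subscript $\nu$.

(a) Put $B=\operatorname{in}A'$, and apply $(\nabla'_\mu)^n=R\nabla_\mu^nR^T$ to the identity matrix. The right side has degree at most $2\deg R+n\deg A$. Since $\deg A'>0$, the part of the left side of degree $n\deg A'$ is $(\operatorname{ad}B_\mu)^n$. It must vanish for large $n$. Thus each $\operatorname{ad}B_\mu(x)$ is nilpotent, and $B\cdot B=0$.

(b) The argument for (a) also applies with $A$ and $A'$ exchanged. So $\deg A>\deg A'$ would make $\operatorname{in}A$ null. In this case $\deg A>0$, and
$$
\operatorname{in}A=\frac1{2\sqrt N}\sum_{i\in J}u_ie^{\pm i\theta_i}
$$
for a nonempty set $J$, with one sign for each $i$. By (G1), its square contains the term $e^{\pm2i\theta_i}\,u_i\cdot u_i/(4N)\neq0$. This is a contradiction.

It follows that any $\nu$ vanishing on $E$ vanishes on every $w_i$. Hence $w_i\in E$, and Lemma A1 gives $L\subset E$.

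(c) Suppose $\deg A'=\deg A=\delta$. If $\delta=0$, then $\nu$ vanishes on $E$ and hence on $L$. If $\delta>0$, the terms of degree $\deg R+\delta$ in (8) give

$$
(\operatorname{in}R)\operatorname{ad}(\operatorname{in}A)_\mu=\operatorname{ad}(\operatorname{in}A')_\mu\,(\operatorname{in}R). \tag{10}
$$

The four components of $\operatorname{in}A(x)$ generate $\mathfrak g_{\mathbb C}$ for a dense open set of $x$. To see this, note that a determinant of iterated brackets is a polynomial in the variables $e^{\pm i\theta_i}$, $i\in J$. By (G2), some such polynomial is nonzero when all variables but one are set to zero. By (G1), it is a nonzero function of $x$.

Choose such an $x$ with $\operatorname{in}R(x)\neq0$. By (10), the kernel of $\operatorname{in}R(x)$ is a proper ideal of the simple algebra $\mathfrak g_{\mathbb C}$, so it is zero. Thus $\deg\det R=D\deg R$. Since $\det R=1$, we get $\deg R=0$. The spectrum of $R$ is symmetric, so $\nu$ vanishes on it. ∎

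## Appendix B: A rank bound for narrow networks

The next lemma applies to $f=A'$, with $n=4D$ and $d\ge N$, by Lemma A2. Its selection of nearly independent directions is in the spirit of [17].

We use John's theorem [18] in the following form. For a finite symmetric set spanning $\mathbb R^d$, there is an inner product in which the set lies in the unit ball and some random unit vector $v$ from the set satisfies $\mathbb E[vv^T]=I/d$.

**Lemma B1.** *Let $f:\mathbb R^4\to\mathbb R^n$ be a trigonometric polynomial of width $M\geq1$ whose spectrum spans a rational space $E$ of dimension $d$. Put $p=n+1$. Let $L\subset E$ be a subspace such that $\operatorname{in}_\nu f\cdot\operatorname{in}_\nu f=0$ whenever $\nu$ does not vanish on $L$. If $M\le2^{-11}d^2/p^2$, then $\dim L\le32pM/d$.*

*Proof.* Identify $E$ with $\mathbb Q^d\subset\mathbb R^d$ and apply John's theorem to $\operatorname{spec}f$. Take independent copies $v_1,\dots,v_p$ of $v$, and define the clusters
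$$
C_a=\{k\in\operatorname{spec}f:\ |\langle v_a,k\rangle|>1/4\}.
$$
Let $m_a$ be the number of pairs $\pm k$ in $C_a$. Chebyshev's inequality gives $\mathbb E\,m_a\le16M/d$.

Let $\Pi_a$ be the orthogonal projection onto the span of the $C_b$ with $b\ne a$. It is independent of $v_a$, so
$$
\mathbb E\sum_a|\Pi_av_a|^2=\frac1d\sum_a\mathbb E\operatorname{rank}\Pi_a<\frac{16p^2M}{d^2}\le2^{-7}.
$$
By Markov's inequality, some outcome satisfies both $\sum_am_a\le32pM/d$ and $|\Pi_av_a|\le1/8$ for all $a$. Fix it.

The form $\langle v_a-\Pi_av_a,\cdot\rangle$ vanishes on the other clusters. It is at least $7/8$ at $v_a$, and at most $3/8$ in absolute value on $\operatorname{spec}f\setminus C_a$. Divide it by its maximum on the spectrum to obtain $\nu_a$. Then

$$
\max_{C_a}\nu_a=1,\qquad \nu_a|_{C_b}=0\ \ (b\ne a),\qquad |\nu_a|<\tfrac12\ \text{ on }\operatorname{spec}f\setminus C_a. \tag{11}
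$$

Suppose $L$ is not contained in the span of the clusters. Choose a form $\eta$ that vanishes on all clusters but not on $L$. Adding small generic multiples of $\eta$ to the $\nu_a$ preserves (11), and ensures that no difference $\nu_a-\nu_b$ with $a\neq b$ vanishes on $L$.

Put $f_a=\operatorname{in}_{\nu_a}f$. The form $\nu_a-\nu_b$ equals $\nu_a$ on $C_a$ and $-\nu_b$ on $C_b$. On the rest of the spectrum it is less than $1$. Since $f$ is real,
$$
\operatorname{in}_{\nu_a-\nu_b}f=f_a+\overline{f_b}.
$$
By hypothesis this has zero square. The three terms $f_a\cdot f_a$, $2f_a\cdot\overline{f_b}$ and $\overline{f_b}\cdot\overline{f_b}$ have momenta on which $\nu_a$ equals $2$, $1$ and $0$ respectively. They therefore vanish separately, and $f_a\cdot\overline{f_b}=0$.

At a point where no $f_a$ vanishes, we obtain $n+1$ nonzero, mutually orthogonal vectors in $\mathbb C^n$. This is impossible. Hence $L$ lies in the span of the clusters, and $\dim L\le\sum_am_a$. ∎

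## Appendix C: Transformations with at most four modes

*Two or four modes.* If $s$ is even, then $0\notin S$. For suitable $Z_1,Z_2,Z_3\in\mathfrak g$, the function $RZ_1\cdot[RZ_2,RZ_3]$ is a nonzero constant. So three elements of $S$, with repetition allowed, sum to zero. This excludes $s=2$, and for $s=4$ it forces $S=\{\pm v,\pm2v\}$.

In that case choose $y$ with $v\cdot y=2\pi/3$. Then $R(0)+R(y)+R(2y)=0$. Every element of $G$ lies in a maximal torus, so $R(0)^{-1}R(y)$ fixes some $Z\neq0$. This gives $R(2y)Z=-2R(0)Z$, contradicting orthogonality.

*Three modes.* Now $S=\{0,\pm v\}$, and $R$ is a function of $t=v\cdot x$ satisfying $\dddot R=-\dot R$. Write $\dot R=QR$, where $Q=\operatorname{ad}T(t)$ is antisymmetric. Then

$$
\ddot Q+2\dot QQ+Q\dot Q+Q^3+Q=0. \tag{12}
$$

The symmetric part gives $\dot QQ+Q\dot Q=0$. Applying this to $T$ gives $Q^2\dot T=0$, hence $[T,\dot T]=0$. Thus $Q$ and $\dot Q$ both commute and anticommute, so $\dot QQ=0$.

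Suppose $T\neq0$ at some $t$. We have $\mathfrak g=\ker Q\oplus\operatorname{im}Q$ and $[\ker Q,\operatorname{im}Q]\subset\operatorname{im}Q$. The subalgebra generated by $\operatorname{im}Q$ is therefore a nonzero ideal, so it is $\mathfrak g$. The derivation $\dot Q$ annihilates it, and hence $\dot T=0$ there. It follows that $T$ is a nonzero constant, and (12) becomes $Q^3=-Q$.

Up to a global rotation, $g$ is thus $e^{(v\cdot x)T}$, where $\operatorname{ad}T$ has eigenvalues $0,\pm i$. Moving $T$ into the dominant chamber shows that such an element exists exactly when some simple root has coefficient one in the highest root. This holds for every simple algebra except $\mathfrak g_2$, $\mathfrak f_4$ and $\mathfrak e_8$ [19].

*The resulting width.* Here $\omega$ is constant and $R=P_0+e^{it}P_++e^{-it}P_-$, where the $P$'s are the spectral projections of $\operatorname{ad}T$.

None of them annihilates all four $u_{i\mu}$ for any $i$. If $P_+$ or $P_-$ did, reality would put the $u_{i\mu}$ in the centralizer of $T$, contrary to (G2). If $P_0$ did, then $u_{i1}\cdot[u_{i2},u_{i3}]$ would vanish, because three charges $\pm1$ cannot sum to zero.

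The ranges of the projections are independent, so no cancellation occurs. The nonzero momenta of $A^g$ are exactly the nonzero elements of $\{\pm w_i\}+\{0,\pm v\}$. By (G1), the line $\mathbb Qv$ contains at most one of the vectors $w_i$ and $w_i\pm w_j$, up to sign. There are three cases.

- If it contains none, then $M=3N$.
- If it contains $w_i$, that neuron contributes at least two pairs, so $M\ge3N-1$.
- If it contains $w_i\pm w_j$, those two neurons contribute at least four pairs, so $M\ge3N-2$.

The choice $v=w_1-w_2$ attains $3N-2$.

## Appendix D: Bounded mode mixing

We prove Theorem 4. By Lemma A1, the momenta of $R$ are integer combinations of the $w_i$.

Take any $\nu$ with $|\nu(w_i)|\le1$ for all $i$. In (9), the columns of $\Phi$ have degree at most $D+1$, and those of $\Phi'$ have degree at most $(D+1)K$. Also $\deg_\nu\det\Phi\ge0$. Thus
$$
\deg_\nu R\le K':=(D+1)(K+D).
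$$
Choosing $\nu(w_i)=\operatorname{sign}n_i$ shows that each momentum $\sum_in_iw_i$ of $R$ satisfies $\sum_i|n_i|\le K'$.

By (G1) we may treat the $\theta_i$ as independent angles. Regard $R$ as a vector $f\in\mathbb R^{D^2}$, so that $f\cdot f=D$. Call a set of angles *occupied* if some monomial of $f$ involves all of them.

Suppose $f$ depends on sufficiently many angles, in terms of $K'$ and $D$. Ramsey's theorem then gives a large set $I$ of them and an integer $1\le j\le K'$ such that every $j$-element subset of $I$ is occupied and no larger subset is. Fix the angles outside $I$ at generic values.

For $J\subset I$ with $|J|=j$, let $f_J$ collect the monomials that involve exactly the angles in $J$. Each $f_J$ is real and nonzero. For $I'\subset I$ with $|I'|=2j$, the terms of $f\cdot f$ involving every angle of $I'$ give

$$
\sum_{J\subset I',\ |J|=j}f_J\cdot f_{I'\setminus J}=0. \tag{13}
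$$

Evaluate at a point where no $f_J$ vanishes. Partition the unit sphere of $\mathbb R^{D^2}$ into finitely many cells, within each of which all inner products are positive. Color each $J$ by the cell containing $f_J/|f_J|$.

A second application of Ramsey's theorem gives a set $I'$ of size $2j$ whose $j$-element subsets all have the same color. Every term in (13) is then positive, a contradiction. The number of angles is therefore bounded in terms of $K$ and $D$. ∎
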